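# Minimax Estimation of the Mean Vector in a Normal Factor Model: A Threshold at Five Observations per Factor

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies estimation of a $p$-dimensional normal mean under invariant quadratic loss when the unknown covariance matrix has $r$ common factors and unknown unique variances. The number $n$ of residual degrees of freedom and $r$ are fixed while $p$ grows, so the sample covariance matrix is highly singular. For $n\ge 5r+1$, a shrinkage estimator is constructed that dominates the unbiased estimator, whose risk is $p$, at every mean and every covariance matrix in the model. Its risk at the origin is $o(p)$, uniformly in the covariance matrix. For bounded standardized means and loadings, with factors that are pervasive or absent, it attains the known-covariance James-Stein risk up to $o(p)$. For $n\le 5r-6$, by contrast, every minimax estimator has risk $p-o(p)$ at all diagonal covariance matrices. The threshold is therefore $5r+O(1)$; the six intermediate values of $n$ are not settled. If the unique variances are known to be equal, the threshold is exactly $n=r+1$.

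*AMS 2020 subject classifications:* Primary 62C20, 62J07; secondary 62H25.

*Key words and phrases:* Factor analysis, Heywood case, high dimension, Hotelling statistic, James-Stein estimator, minimaxity, singular Wishart distribution.

## 1 Introduction

When variables outnumber observations, the sample covariance matrix is singular and the classical shrinkage estimators of a normal mean are not defined. The unbiased estimator can still be dominated, but the known improvements are small compared with the dimension. This paper asks how many observations are needed, in the factor analysis model, to recover the full James-Stein gain without giving up exact minimaxity.

For a nonsingular sample covariance matrix, see James and Stein (1961) and Lin and Tsai (1973). For a singular one, Chételat and Wells (2012) obtained minimax estimators from the Moore-Penrose inverse; see also Foroushani and Nkurunziza (2023). Tsukuma and Kubokawa (2014) treated the singular normal model, in which the noise consists of $r$ factors and nothing else, and unified the risk formulas for all orderings of $n$, $p$ and $r$. These Moore-Penrose estimators act on a subspace of dimension at most $n$. At a spherical covariance matrix they save at most $n$ units out of a risk of $p$.

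Berger and Bock (1976) dealt with unknown diagonal covariance matrices. Wang *et al.* (2014) and Bodnar *et al.* (2019) studied high-dimensional shrinkage of the mean, and Banerjee *et al.* (2021) studied shrinkage under spiked covariance. The optimality results in these three papers are asymptotic, with a growing sample size. Robertson and Symons (2007) considered maximum likelihood factor analysis with a singular sample covariance matrix. We know of no earlier exactly minimax estimator that gains order $p$ throughout the factor model when $n$ is fixed.

To specify the model, add unique errors to the singular normal model:
$$
X=\theta+BZ_0+\Psi^{1/2}\varepsilon_0,\qquad Y_i=BZ_i+\Psi^{1/2}\varepsilon_i,\quad i=1,\dots,n. \tag{1.1}
$$
Here the $Z_i\sim\mathcal N_r(0,I_r)$ and $\varepsilon_i\sim\mathcal N_p(0,I_p)$ are independent. The vector $\theta$, the $p\times r$ matrix $B$ and the positive diagonal matrix $\Psi=\mathrm{diag}(\psi_j)$ are unknown. This is the canonical form of a sample of size $n+1$. Let $\mathcal F_r$ be the set of all matrices $\Sigma=BB^t+\Psi$. Nothing is assumed about the rank or size of $B$, so $r\ge1$ is only an upper bound on the number of factors. We take $p\ge r+2$ throughout.

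An estimator $\delta$ based on $X$ and $Y=(Y_1,\dots,Y_n)^t$ is evaluated by
$$
R(\delta,\theta|\Sigma)=E[(\delta-\theta)^t\Sigma^{-1}(\delta-\theta)].
$$
The estimator $X$ has constant risk $p$ and is minimax for each fixed $\Sigma$. Hence $\delta$ is minimax if and only if its risk never exceeds $p$. With $\Sigma$ known, the James-Stein estimator has risk $p\lambda/(p+\lambda)+o(p)$, where $\lambda=\theta^t\Sigma^{-1}\theta$.

We show that, for fixed $n$ and $r$, the threshold for gains of this order is $n=5r+O(1)$. If $n\ge5r+1$, there is a minimax estimator whose risk at $\theta=0$ is $o(p)$ uniformly over $\mathcal F_r$. If $n\le5r-6$, no minimax estimator gains a fixed fraction of $p$ at any point with diagonal $\Sigma$.

The number five has the following explanation. Among $p$ independent variables observed $n$ times, the best $r$-tuple is linearly dependent up to an error of about $h=p^{-r/(n-r+1)}$. The data cannot rule out that this dependence is real. Nor can they rule out that its residual is a factor on which the other variables have squared loadings totalling $\sqrt p$. Under that alternative, shrinking $X$ by a fixed fraction costs about $\sqrt p/h^2$, which exceeds $p$ when $4r>n-r+1$. Section 4 turns this into a proof, and Section 3 shows that no other configuration raises the coefficient five.

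The paper is arranged as follows. Section 2 reduces minimax shrinkage to finding an upper confidence bound for $X^t\Sigma^{-1}X$. Section 3 constructs such a bound for $n\ge5r+1$. Section 4 proves the impossibility results. Section 5 treats equal unique variances and singular covariance matrices, and lists what remains open.

## 2 Estimation in the Normal Factor Model

### 2.1 Hotelling type statistics and their properties

Put $\ell=\log p$. The letter $C$ denotes positive constants that depend only on $n$ and $r$, unless stated otherwise, and may change from line to line. An event is *negligible* if its probability is at most $Ce^{-\ell^2/C}$, uniformly in the parameters.

Let $y_j,e_j\in\mathbb R^n$ be the $j$th columns of $Y$ and $(\varepsilon_1,\dots,\varepsilon_n)^t$. Let $b_j^t$ be the $j$th row of $B$, and let $Z=(Z_1,\dots,Z_n)^t$. Then $y_j=Zb_j+\psi_j^{1/2}e_j$. Write
$$
S=Y^tY,\qquad Q=X^t\Sigma^{-1}X,\qquad T=\mathrm{tr}\,\Sigma^{-1}S\sim\chi^2_{np}.
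$$
We often use the identity
$$
x^t\Sigma^{-1}x=\min_{\gamma\in\mathbb R^r}\{\|\Psi^{-1/2}(x-B\gamma)\|^2+\|\gamma\|^2\}. \tag{2.1}
$$

For pairs $(x_i,v_i)\in\mathbb R\times\mathbb R^n$ and a finite index set $J$, define
$$
F_J=\sup\Big\{\Big(\sum_{i\in J}w_ix_i\Big)^2:\Big\|\sum_{i\in J}w_iv_i\Big\|\le1\Big\},\qquad F_\emptyset=0.
$$
This is unchanged when a pair is multiplied by a nonzero scalar. For the observed pairs $(X_j,y_j)$ it is Hotelling's statistic $X_J^tS_{JJ}^{-1}X_J$. Let $F_*$ be its maximum over all sets of $r+1$ observed pairs.

The first assertion of the next lemma is part of Theorem 3.1 of Tsukuma and Kubokawa (2014). The second follows from the moments of the chi-square distribution.

**Lemma 2.1** *Let $G_0\sim\mathcal N_k(\mu,\Gamma)$ and $G_1,\dots,G_n\sim\mathcal N_k(0,\Gamma)$ be independent, where $k\le r+1\le n$ and $\Gamma$ has rank $s$. Then $F=G_0^t(\sum_{i=1}^nG_iG_i^t)^+G_0$ is distributed as a ratio $\chi^2_s(\mu^t\Gamma^+\mu)/\chi^2_{n-s+1}$ of independent variables. Hence $E[F^q]\le C_q(1+\mu^t\Gamma^+\mu)^q$ for $0<q<(n-r)/2$.*

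If $\mu$ lies in the range of $\Gamma$, this $F$ is the statistic $F_J$ of the $k$ coordinates.

For an $r$-dimensional subspace $V\subset\mathbb R^n$, let $M_V$ be the orthogonal projection onto $V^\perp$. The next lemma rests on the determinantal identity behind volume sampling (Deshpande *et al.* (2006)).

**Lemma 2.2** (a) *If $n\ge r+1$ and $\Sigma\in\mathcal F_r$, then $Q\le F_*T$.*

(b) *Take finitely many pairs $(x_i,v_i)$ such that $F_J<\infty$ whenever $|J|\le r+1$. For every $V$ and $D>0$,*
$$
\min_{c\in V}\Big\{\sum_i(x_i-v_i^tc)^2+D\|c\|^2\Big\}\le(r+1)\max_{|I|\le r}\Big\{rDF_I+\sum_i\|M_Vv_i\|^2F_{I\cup\{i\}}\Big\}.
$$

**Proof.** Let $A$ have rows $a_i^t$ and full column rank $r$. The residual sum of squares of $x$ on $A$ is $\det\{(A,x)^t(A,x)\}/\det A^tA$. By the Cauchy-Binet formula,
$$
\min_\gamma\|x-A\gamma\|^2=\sum_{|J|=r+1}\Big(\sum_{i\in J}w^J_ix_i\Big)^2,\qquad w_i^J=\pm\frac{\det A_{J\setminus\{i\}}}{(\det A^tA)^{1/2}}, \tag{2.2}
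$$
with the signs of the cofactor expansion. In particular $\sum_{i\in J}w_i^Ja_i=0$.

Applying (2.2) to (2.1) expresses $\Sigma^{-1}$ as a sum of matrices $ww^t$, each $w$ having at most $r+1$ nonzero entries. Summing the inequalities $(w^tX)^2\le F_*\,w^tSw$ gives (a).

For (b), identify $V$ with $\mathbb R^r$ and let $a_i$ be the projection of $v_i$ on $V$. Append $r$ indices with $(x_i,v_i)=(0,0)$ whose $a_i$ are $\sqrt D$ times an orthonormal basis of $V$. Then $\|v_i-a_i\|^2$ equals $\|M_Vv_i\|^2$ for an original index and $D$ for an appended one. Moreover,
$$
\Big(\sum_{i\in J}w_i^Jx_i\Big)^2\le F_J\Big\|\sum_{i\in J}w_i^J(v_i-a_i)\Big\|^2\le(r+1)F_J\sum_{i\in J}(w_i^J)^2\|v_i-a_i\|^2 .
$$
Sum over $J$, put $I=J\setminus\{i\}$, and use $\sum_{|I|=r}(\det A_I)^2=\det A^tA$. This gives (b). □

### 2.2 A preliminary minimax estimator

Define
$$
\delta^0=\Big(1-\frac{a}{F_*}\Big)X,\qquad a=\frac{p-2}{np+2}.
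$$
We need only a small gain from this estimator, but we need it at every parameter.

**Proposition 2.1** *If $n\ge r+1$, then $R(\delta^0,\theta|\Sigma)\le p-\{Cp^{3r+3}(1+\lambda)\}^{-1}$ for all $\theta$ and $\Sigma\in\mathcal F_r$.*

**Proof.** Given $Y$, $F_*$ is a squared norm of $X$, so the divergence of $X/F_*$ is $(p-2)/F_*$. Stein's identity and Lemma 2.2(a) give
$$
R(\delta^0,\theta|\Sigma)-p=E\Big[\frac{a^2Q}{F_*^2}-\frac{2a(p-2)}{F_*}\Big]\le E\Big[\frac{a^2T-2a(p-2)}{F_*}\Big].
$$
These expectations are finite because $1/F_*\le T/Q$ and $p\ge3$.

The function $1/F_*$ is homogeneous of degree two in $Y$, and $T$ is independent of $(X,Y/\sqrt T)$. Hence $E[T/F_*]=(np+2)E[1/F_*]$, and the right side above equals $-a(p-2)E[1/F_*]$. By Lemma 2.1,
$$
E[F_*^{1/3}]\le Cp^{r+1}(1+\lambda)^{1/3}. \tag{2.3}
$$
Jensen's inequality $E[1/F_*]\ge(E[F_*^{1/3}])^{-3}$ completes the proof. □

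### 2.3 From confidence bounds to minimaxity

Given a statistic $\widehat Q\in[p,\infty]$, define
$$
t=\frac p{\widehat Q}\,1\{\widehat Q\le p\ell^3,\ F_*\le p^{3r+6}\},\qquad
\delta^{SH}=\Big(1-\frac1\ell\Big)(1-t)X+\frac1\ell\,\delta^0. \tag{2.4}
$$

**Proposition 2.2** *Let $n\ge r+1$ and $\mathcal C\subset\mathcal F_r$. Suppose that the event $\{Q>(1+C/\ell)\widehat Q\}$ is negligible for $\theta\in\mathbb R^p$ and $\Sigma\in\mathcal C$. Then there is $p_0=p_0(n,r)$ such that the following hold for $p\ge p_0$ and $\Sigma\in\mathcal C$.*

(i) *$R(\delta^{SH},\theta|\Sigma)<p$ for every $\theta$.*

(ii) *If $\lambda\le2p\ell^2$, $0\le s\le p\ell^2$ and $\Pr(\widehat Q>p+s+Cp/\ell)\le C/\ell$, then $R(\delta^{SH},\theta|\Sigma)\le ps/(p+s)+Cp/\ell$.*

**Proof.** Put $\xi=\Sigma^{-1/2}(X-\theta)$ and $\vartheta=\Sigma^{-1/2}\theta$. The loss of $(1-t)X$ minus that of $X$ is
$$
\Delta=t^2Q-2t(\|\xi\|^2+\vartheta^t\xi).
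$$
Let $\mathcal G$ be the event that
$$
Q\le(1+C/\ell)\widehat Q,\qquad |\|\xi\|^2-p|\le\ell\sqrt p,\qquad |\vartheta^t\xi|\le\ell\sqrt\lambda .
$$
Its complement is negligible. Let $p$ be large. On $\mathcal G\cap\{t>0\}$ we have $\lambda/2\le Q\le2p\ell^3$, and so $\|\xi\|^2+\vartheta^t\xi\ge p(1-1/\ell)$. Thus
$$
\Delta\le-(1-C/\ell)pt\quad\text{on }\mathcal G. \tag{2.5}
$$

Since $0\le t\le1$, convexity gives $\Delta\le\lambda1\{t>0\}$ everywhere. We claim that
$$
\lambda\Pr(\mathcal G^c\cap\{t>0\})\le p^{-3r-4}/(1+\lambda). \tag{2.6}
$$
For $\lambda\le p^{6r+16}$ this holds because $\mathcal G^c$ is negligible. For larger $\lambda$, Lemma 2.2(a) shows that $t>0$ implies
$$
\lambda\le2\|\xi\|^2+2Q\le2p^{3r+6}(\|\xi\|^2+T).
$$
The $\chi^2_{(n+1)p}$ variable $\|\xi\|^2+T$ then exceeds $p^2\sqrt\lambda/2$. This has probability at most $e^{-\sqrt\lambda}$, and (2.6) follows.

By convexity, $R(\delta^{SH},\theta|\Sigma)-p\le(1-1/\ell)E[\Delta]+\{R(\delta^0,\theta|\Sigma)-p\}/\ell$. Now (2.5), (2.6) and Proposition 2.1 give (i).

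Under the conditions of (ii), (2.3) gives $\Pr(F_*>p^{3r+6})\le C/\ell$. Hence $E[t]\ge p/(p+s)-C/\ell$, and (ii) follows from (2.5) and (2.6). □

## 3 Minimax Estimators with the James-Stein Gain

Let $m=n-r$. For an $r$-dimensional subspace $V\subset\mathbb R^n$ and $c\in V$, put
$$
d_j=\|M_Vy_j\|,\qquad u_j=\frac{M_Vy_j}{d_j},\qquad f_j(V,c)=\frac{(m-2)(X_j-y_j^tc)^2}{d_j^2}.
$$
Let $\mathcal V$ be the set of $V$ for which every $d_j$ is positive and the largest eigenvalue of $\sum_ju_ju_j^t$ is at most $p/m+\ell\sqrt p$. This is a confidence set for the column space of $Z$, based on a uniformity test like that of Bingham (1974). Define
$$
\mathcal K(V)=\{c\in V:\|c\|^2\le\sqrt p/\ell^2,\ \max_jf_j(V,c)\le p/\ell^6\},
$$
$$
U(V,c)=\sum_{j=1}^pf_j(V,c)-p\|c\|^2,\qquad
\widehat Q=\max\Big\{p,\ \sup_{V\in\mathcal V}\ \inf_{c\in\mathcal K(V)}U(V,c)\Big\},
$$
where $\inf\emptyset=\infty$ and $\sup\emptyset=-\infty$. The statistic $\widehat Q$ is semialgebraic, hence measurable. Let $\delta^{FA}$ be the estimator (2.4) with this $\widehat Q$ when $p\ge p_0$, and let it be $\delta^0$ when $p<p_0$.

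**Theorem 3.1** *Assume that $n\ge5r+1$.*

(i) *$R(\delta^{FA},\theta|\Sigma)<p$ for all $\theta\in\mathbb R^p$ and $\Sigma\in\mathcal F_r$. In particular, $\delta^{FA}$ is minimax.*

(ii) *If $\theta=B\zeta+\Psi^{1/2}\alpha$ with $\|\zeta\|\le\log p$ and $\max_j|\alpha_j|\le\log p$, then*
$$
R(\delta^{FA},\theta|\Sigma)\le\frac{p\|\alpha\|^2}{p+\|\alpha\|^2}+\frac{Cp}{\log p}.
$$
*In particular, $\sup_{\Sigma\in\mathcal F_r}R(\delta^{FA},0|\Sigma)\le Cp/\log p$.*

The theorem places no condition on the strength of the factors or on the ratios of the unique variances. Under the usual conditions of factor analysis, the bound is the known-covariance James-Stein risk.

**Corollary 3.1** *Let $n\ge5r+1$ and fix $A\ge1$. Suppose that $\theta_j^2\le A\psi_j$ and $\|b_j\|^2\le A\psi_j$ for all $j$, and that every nonzero eigenvalue of $B^t\Psi^{-1}B$ is at least $p/A$. Then, uniformly under these conditions,*
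$$
R(\delta^{FA},\theta|\Sigma)\le p\lambda/(p+\lambda)+o(p).
$$

**Proof.** Take for $\zeta$ the minimizer in (2.1) with $x=\theta$. Then $\|\zeta\|\le A$, $|\alpha_j|\le2A^{3/2}$ and $\|\alpha\|^2\le\lambda$. Apply Theorem 3.1(ii). □

We now prove Theorem 3.1 through four lemmas. Both $\widehat Q$ and $F_*$ are invariant under rescaling of the individual variables, so we take $\Psi=I_p$. We may also assume that $p$ is large. Note that $m\ge4r+1\ge5$.

**Lemma 3.1** *The event $\{Q>(1+C/\ell)\widehat Q\}$ is negligible.*

**Proof.** Let $V_0$ be the column space of $Z$. For $V=V_0$, the $u_j$ are independent and uniform on the unit sphere of $V_0^\perp$. By Hoeffding's inequality and Gaussian tail bounds, outside a negligible event,
$$
V_0\in\mathcal V,\qquad\mathrm{tr}\,Z^tZ\le\ell^2,\qquad\max_j\|e_j\|\le\ell. \tag{3.1}
$$

Condition on $X$ and $Z$. For $c\in V_0$ put $a=a(c)=X-BZ^tc$. Then
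$$
f_j(V_0,c)=W_j(a_j-e_j^tc)^2,\qquad W_j=(m-2)/\|M_{V_0}e_j\|^2 .
$$
The variable $W_j$ has mean one and finite variance, and is independent of $e_j^tc$. Under (3.1), the set $\mathcal K(V_0)$ is contained in
$$
\mathcal K_0=\{c\in V_0:\|c\|^2\le\sqrt p/\ell^2,\ \max_j|a_j(c)|\le2\sqrt p/\ell^2\},
$$
which depends only on $X$ and $Z$.

Let $\tilde f_j=\min(W_j,p)(a_j-e_j^tc)^2\le f_j$. For fixed $c\in\mathcal K_0$,
$$
\sum_jE[\tilde f_j]\ge(1-C/p)(\|a\|^2+p\|c\|^2),\qquad\sum_jE[\tilde f_j^2]\le C(p+\|a\|^2)^2/\ell^4 .
$$
A sum of independent nonnegative variables falls $x$ or more below its mean with probability at most $\exp(-x^2/2v)$, where $v$ is the sum of their second moments (Maurer (2003)). Taking $x=(p+\|a\|^2)/\ell$, we see that outside a negligible event
$$
\sum_j\tilde f_j-p\|c\|^2\ge\|a\|^2-C(p+\|a\|^2)/\ell. \tag{3.2}
$$

The points $(c,a(c))$ with $c\in\mathcal K_0$ lie in an $r$-dimensional affine space and have norm at most $p$. They therefore have a $p^{-3}$-net of size at most $(3p^4)^r$, and (3.2) holds on the whole net outside a negligible event. Under (3.1), the vector $(\tilde f_j^{1/2})$ has norm at most $2p^{3/2}$ and moves by at most $2\ell p^{-2}$ on passing to the nearest net point. So both sides of (3.2) change by $o(1)$, and (3.2) extends to all of $\mathcal K_0$.

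Finally, (2.1) gives $Q\le\|a\|^2+\|Z^tc\|^2\le\|a\|^2+\sqrt p$. Hence $Q\le(1+C/\ell)\max\{p,U(V_0,c)\}$ for every $c\in\mathcal K(V_0)$. Since $V_0\in\mathcal V$, the lemma follows. □

The next lemma is a form of Vapnik's relative deviation inequality; see Anthony and Shawe-Taylor (1993).

**Lemma 3.2** *Let $w_1,\dots,w_p$ be independent random vectors in $\mathbb R^{n+1}$ with densities, and let $E_j$ denote integration against the law of $w_j$. Outside a negligible event, the following hold simultaneously for every ratio $f$ of two nonnegative definite quadratic forms whose denominator vanishes at no $w_j$.*

(a) *If $f\le1$, then $|\sum_jf(w_j)-\sum_jE_jf|\le2\ell\sqrt p$.*

(b) $\sum_jf(w_j)\le\sum_jE_jf+C\ell^2\{(\sum_jE_jf^2)^{1/2}+\max_jf(w_j)\}$.

**Proof.** For a symmetric matrix $A$, let $N=N(A)$ be the number of $j$ with $w_j^tAw_j>0$. Let $\bar N$ be its mean, and let $N'$ be the same count for an independent copy $(w_j')$. Since $\mathrm{Var}(N')\le\bar N$, we have $|\sqrt{N'}-\sqrt{\bar N}|\le2$ with probability at least $3/4$. Therefore
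$$
\tfrac34\Pr\big(\exists A:|\sqrt N-\sqrt{\bar N}|>\ell\big)\le\Pr\big(\exists A:|N-N'|>(\ell-2)\sqrt{N+N'}\big).
$$
Condition on the unordered pairs $\{w_j,w_j'\}$. Then $N-N'$ is a sum of at most $N+N'$ independent signs. The sets $\{w:w^tAw>0\}$ have VC dimension at most $(n+1)^2$, so they cut out at most $Cp^C$ subsets of the $2p$ points. By Hoeffding's inequality the event on the right is negligible.

Thus, outside a negligible event, $|\sqrt N-\sqrt{\bar N}|\le\ell$ for all $A$. We apply this to the level sets $\{f>u\}$. Integrating $|N-\bar N|\le2\ell\sqrt p$ over $0<u<1$ gives (a). For (b), use
$$
N\le\bar N+2\ell\sqrt{\bar N}+\ell^2,\qquad\bar N\le\min\Big(p,\ u^{-2}\sum_jE_jf^2\Big),
$$
and integrate over $0<u<\max_jf(w_j)$. □

The next lemma is a regularized version of Lemma 1 of Cohen *et al.* (2015).

**Lemma 3.3** *For every $D>0$ there are weights $\omega_j\in[0,1]$, at most $2rD$ of them different from one, such that $\Gamma=I_r+\sum_j\omega_jb_jb_j^t$ satisfies $\omega_jb_jb_j^t\le\Gamma/(2D)$ for all $j$.*

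**Proof.** Maximize $\sum_j\omega_j$ over the compact set on which $l_j=\omega_jb_j^t\Gamma^{-1}b_j\le1/(2D)$ for all $j$. Increasing $\omega_j$ does not increase any other $l_i$. At a maximizer, therefore, $\omega_j<1$ implies $l_j=1/(2D)$. Since $\sum_jl_j\le r$, the result follows. □

**Lemma 3.4** *Under the conditions of Theorem 3.1(ii), $\Pr(\widehat Q>p+\|\alpha\|^2+p/\ell)\le C/\ell$.*

**Proof.** Given $(Z,Z_0)$, the vectors $w_j=(X_j,y_j)$ are independent. We work on the event where $\mathrm{tr}\,Z^tZ\le\ell^2$ and the conclusions of Lemma 3.2 hold for this conditional law. For $V\in\mathcal V$ and $c\in V$, put
$$
\rho_j=\|M_VZb_j\|,\qquad g_j(c)=b_j^t(\zeta+Z_0-Z^tc),\qquad H(c)=\sum_j\frac{g_j(c)^2}{1+\rho_j^2}.
$$
Let $\nu_j$ denote a Poisson variable with mean $\rho_j^2/2$. We must find a suitable $c$ in every $V\in\mathcal V$.

*Step* (1): *every $V\in\mathcal V$ nearly contains the factors.* Let $\Pi$ be the projection onto an $r$-dimensional subspace of $V^\perp$ containing the columns of $M_VZ$. For $f=\|\Pi y\|^2/\|M_Vy\|^2$, the Poisson mixture representation gives
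$$
E_jf=E\Big[\frac{r+2\nu_j}{m+2\nu_j}\Big]\ge\frac rm+\frac{\min(1,\rho_j^2)}{C}.
$$
On the other hand, $V\in\mathcal V$ implies $\sum_jf(w_j)\le rp/m+r\ell\sqrt p$. By Lemma 3.2(a), for a constant $C_1\ge1$,
$$
\sum_j\min(1,\rho_j^2)\le D:=C_1\ell\sqrt p\qquad\text{for all }V\in\mathcal V. \tag{3.3}
$$

*Step* (2): *reduction of $H$ to few terms.* Apply Lemma 3.3 with this $D$. Write $\Gamma=\sum_{s=1}^r\beta_s\beta_s^t$ and $\mathcal E=\{j:\omega_j<1\}$. These objects are nonrandom and do not depend on $V$.

By (3.3), at most $D$ indices have $\rho_j>1$, and together they contribute at most $\Gamma/2$ to $\Gamma$. Hence $\Gamma\le2(I_r+\sum_{\rho_j\le1}b_jb_j^t)$, and
$$
\sum_s\|M_VZ\beta_s\|^2\le2(\ell^2+D)\le4D. \tag{3.4}
$$
Also, because $\omega_j=1$ outside $\mathcal E$,
$$
H(c)\le\sum_s\{\beta_s^t(\zeta+Z_0-Z^tc)\}^2+\sum_{j\in\mathcal E}\frac{g_j(c)^2}{1+\rho_j^2}. \tag{3.5}
$$

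*Step* (3): *bounds on Hotelling statistics.* For $\beta\in\mathbb R^r$, define the latent pair $\pi(\beta)=(\beta^t(\zeta+Z_0),Z\beta)$. Form a pool of at most $2p+r$ pairs, consisting of the observed pairs, the $\pi(\beta_s)$, and the $\pi(b_j)$ for $j\in\mathcal E$.

Each pair comes from applying a fixed linear functional to $(\zeta+Z_0,\alpha+\varepsilon_0)$ and to the $(Z_i,\varepsilon_i)$. For a set $J$ of at most $r+1$ pairs, Lemma 2.1 therefore applies, unconditionally, with noncentrality at most $(r+2)\ell^2$. Take $q=2r+1/4<m/2$. Then $E[F_J^q]\le C\ell^{2q}$.

For $|I|\le r$ put
$$
G_I=rDF_I+4D\sum_sF_{I\cup\{\pi(\beta_s)\}}+\sum_{j\in\mathcal E}F_{I\cup\{\pi(b_j)\}}.
$$
The coefficients total at most $7rD$, so Minkowski's inequality gives $E[G_I^q]\le(CD\ell^2)^q$. By Markov's inequality and a union bound, with probability at least $1-C/\ell$,
$$
\max_{|I|\le r}G_I\le D\ell^3p^{r/q},\qquad\max_{|J|\le r+1}F_J\le\ell^3p^{(r+1)/q}. \tag{3.6}
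$$
Put $\eta=1/(16r+2)$. Then $1/2+r/q=1-\eta$ and $(r+1)/q\le1-\eta$. So both bounds in (3.6) are at most $C\ell^4p^{1-\eta}$. We assume (3.6) from now on.

*Step* (4): *choice of $c$.* Fix $V\in\mathcal V$ and any set $J$ of $r+1$ variables. Apply Lemma 2.2(b) to the pairs
$$
\pi(\beta_s)\ \ (s\le r),\qquad\pi(b_j)/(1+\rho_j^2)^{1/2}\ \ (j\in\mathcal E),\qquad(X_j,y_j)/d_j\ \ (j\in J).
$$
In the last two groups $\|M_Vv\|\le1$. By (3.4)–(3.6), some $c\in V$ satisfies
$$
H(c)+D\|c\|^2\le K\quad\text{and}\quad f_j(V,c)\le K,\qquad K:=C\ell^4p^{1-\eta}, \tag{3.7}
$$
for all $j\in J$.

The $p+1$ inequalities in (3.7), with $j=1,\dots,p$, define convex subsets of the $r$-dimensional space $V$. We have just shown that any $r+1$ of them intersect. By Helly's theorem, one $c$ satisfies them all. For large $p$, this $c$ belongs to $\mathcal K(V)$.

*Step* (5): *evaluation of $U$.* For fixed $V$ and $c\in V$,
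$$
f_j(V,c)=W_j\{g_j(c)+\alpha_j+\varepsilon_{0j}-e_j^tc\}^2,\qquad W_j=(m-2)/d_j^2,
$$
and the two factors are conditionally independent. Since $d_j^2\sim\chi^2_m(\rho_j^2)$ and $m\ge5$,
$$
E_jW_j\le1,\qquad E_jW_j^2=E\Big[\frac{(m-2)^2}{(m+2\nu_j-2)(m+2\nu_j-4)}\Big]\le\frac C{(1+\rho_j^2)^2}.
$$
In particular $E_jW_j\le C/(1+\rho_j^2)$. It follows that
$$
\sum_jE_jf_j\le\big(\|\alpha\|+\sqrt{CH(c)}\big)^2+p+p\|c\|^2,\qquad
\sum_jE_jf_j^2\le C\{H(c)^2+p\ell^4+p\|c\|^4\}.
$$
Lemma 3.2(b) holds uniformly, so we may use it at the point $c$ of Step (4). There the second sum is at most $CK^2$. Since $\|\alpha\|\le\ell\sqrt p$,
$$
U(V,c)\le p+\|\alpha\|^2+C\ell\sqrt{pK}+C\ell^2K\le p+\|\alpha\|^2+p/\ell .
$$
This holds for every $V\in\mathcal V$, which proves the lemma. □

**Proof of Theorem 3.1.** For $p\ge p_0$, apply Proposition 2.2 with $s=\|\alpha\|^2$, using Lemmas 3.1 and 3.4. The condition on $\lambda$ holds because (2.1) gives $\lambda\le\|\alpha\|^2+\|\zeta\|^2\le2p\ell^2$. For $p<p_0$, use Proposition 2.1 and enlarge $C$. □

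## 4 Lower Bounds for Smaller Samples

The following theorem covers all minimax estimators, and also those whose maximum risk is within a constant factor of the minimax value.

**Theorem 4.1** *Fix $r\ge2$, $n$ and $K\ge1$. Let $\delta_p$ be estimators with $R(\delta_p,\theta|\Sigma)\le Kp$ for all $\theta$ and all $\Sigma\in\mathcal F_r$. Let $\Psi$ range over positive diagonal matrices.*

(i) *If $n\le5r-6$, then $\inf_{\theta,\Psi}R(\delta_p,\theta|\Psi)\ge p-o(p)$.*

(ii) *If $n\le5r-2$ and each $\delta_p$ is a data-dependent scalar multiple of $X$, then $\inf_\Psi R(\delta_p,0|\Psi)\ge p-o(p)$.*

The class of estimators in (i) is invariant under translations and coordinatewise rescalings. The class in (ii) is invariant under rescalings. It therefore suffices to bound the risk of an arbitrary sequence at $(\theta,\Sigma)=(0,I_p)$, whose law we denote by $P_0$. Since observations can be ignored, we may take $n=5r-6$ in (i) and $n=5r-2$ in (ii).

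Put $g=\delta_p-X$. Then
$$
E[g^t\Sigma^{-1}g]\le2(K+1)p. \tag{4.1}
$$
By Fatou's lemma, (4.1) also holds at nonsingular matrices $BB^t+\Psi$ in which some $\psi_j$ vanish.

Put $k=r-1$ and $s=n-k$, and fix $A\ge2r$. In this section constants may also depend on $A$ and $K$. For a $k$-set $I$ and $j\notin I$, let $\hat\beta$ be the least squares coefficient of $y_j$ on $Y_I=(y_i)_{i\in I}$. For small $h>0$, call $(j,I)$ *tight* if
$$
\|y_j-Y_I\hat\beta\|\le h,\qquad\|y_i\|\le A,\qquad A^{-1}\le|\hat\beta_i|\le A\quad(i\in I).
$$
With $w_l=(X_l,y_l^t)^t$, let $\Omega$ be the event that
$$
\max_l\|w_l\|\le\ell,\qquad\sum_lw_lw_l^t\ge(p-\sqrt{p\ell})I_{n+1}.
$$
Then $P_0(\Omega)\to1$.

**Lemma 4.1** *Uniformly in $(j,I)$ and $0<h\le1$,*
$$
E_0\big[1_\Omega1\{(j,I)\text{ tight}\}(g_j-\hat\beta^tg_I)^2\big]\le p^{1/2+o(1)}h^{s+2}.
$$

**Lemma 4.2** *Let $\mathcal A=\{1,\dots,\lfloor p/A\rfloor\}$, consider pairs with $I\subset\mathcal A$ and $j\notin\mathcal A$, and let $h\to0$.*

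(a) *If $p^kh^s\to\infty$, then $P_0(\text{some }(j,I)\text{ is tight}\mid y_j)\to1$, uniformly over $2/A\le\|y_j\|\le A/2$.*

(b) *If $p^rh^s\to\infty$, then some pair is tight with $P_0$-probability tending to one.*

**Proof of Lemma 4.1.** Consider the following $r$-factor model. The variables in $I$ have independent standard normal noises, which serve as the first $k$ factors. The noise of variable $j$ is their combination with coefficients $\beta$, plus $h$ times the last factor. Each of the other $p-r$ variables has unit unique variance and loads only on the last factor, with loading $b_l$. In this model,
$$
g^t\Sigma^{-1}g=\|g_I\|^2+u^2+\sum_l(g_l-b_lu)^2,\qquad u=(g_j-\beta^tg_I)/h .
$$
Put $\tau=p^{-1/2}$. Take independent priors $\beta\sim\mathcal N_k(0,I_k)$, $b_l\sim\mathcal N(0,\tau)$, and $\theta_j$ standard Cauchy. Set the other means equal to zero. The prior density of $(\beta,\theta_j)$ is denoted by $\pi$.

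The $n+1$ values of the last factor form the vector
$$
z=h^{-1}\big(X_j-\theta_j-\beta^tX_I,\ (y_j-Y_I\beta)^t\big)^t .
$$
Given the data, $\beta$ and $\theta_j$, each $b_l$ has variance $(\sqrt p+\|z\|^2)^{-1}$. So the conditional expectation of $g^t\Sigma^{-1}g$ is at least $(p-r)u^2/(\sqrt p+\|z\|^2)$.

After the $b_l$ are integrated out, the joint density of the data and $(\beta,\theta_j)$, relative to the product of $P_0$ and Lebesgue measure, is
$$
\pi(\beta,\theta_j)\,h^{-(n+1)}e^{(\|w_j\|^2-\|z\|^2)/2}\Lambda,
$$
where
$$
\log\Lambda=-\frac{p-r}2\log(1+\tau\|z\|^2)+\frac{\tau\sum_{l\notin I\cup\{j\}}(z^tw_l)^2}{2(1+\tau\|z\|^2)} .
$$

Restrict attention to data in $\Omega$ for which $(j,I)$ is tight. Restrict $\beta$ to $\|\beta-\hat\beta\|\le h$, and $\theta_j$ to $|X_j-\theta_j-\beta^tX_I|\le h$. On this region $\|z\|\le C$ and $\pi\ge1/(C\ell^2)$. The sum in $\log\Lambda$ is at least $(p-2\sqrt{p\ell})\|z\|^2$, so
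$$
\log\Lambda\ge-\tfrac12p\tau^2\|z\|^4-\tau\sqrt{p\ell}\,\|z\|^2\ge-C\sqrt\ell .
$$
The joint density is therefore at least $p^{-o(1)}h^{-(n+1)}$.

For given data, the region of $(\beta,\theta_j)$ has volume at least $h^{k+1}/C$. By Jensen's inequality, the average of $u^2$ over it is at least $(g_j-\hat\beta^tg_I)^2/h^2$. Averaging (4.1) over the prior now yields
$$
2(K+1)p\ge p^{1/2-o(1)}h^{-s-2}E_0\big[1_\Omega1\{(j,I)\text{ tight}\}(g_j-\hat\beta^tg_I)^2\big],
$$
as required. □

**Proof of Lemma 4.2.** We first record two probability bounds.

If $(j,I)$ is tight, each of its $k+1$ columns lies within $Ah$ of the span of the other $k$. Hence, given any $k$ of these columns, the probability of tightness is at most $Ch^s$.

Conversely, given $y_j$ in the range stated in (a), the probability is at least $h^s/C$. To see this, put $\bar y=y_j/\|y_j\|$ and let $o_1,\dots,o_{k-1}$ be orthonormal and orthogonal to $\bar y$. Require the first $k-1$ columns of $Y_I$ to lie within a small fixed distance of $o_1,\dots,o_{k-1}$. Require the last column to lie within a small fixed distance of $\bar y-\sum_io_i$, and within $h/A$ of the span of $\bar y$ and the preceding columns. These requirements have probability at least $h^{n-k}/C$. They make $Y_I$ well conditioned, the residual at most $h$, and every $\hat\beta_i$ close to $\|y_j\|$. So the pair is tight.

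For (a), condition on $y_j$ and count the tight sets $I$. The mean of the count is $\mu\ge p^kh^s/C$. Disjoint sets give independent events. Two distinct overlapping sets are both tight with probability at most $Ch^{2s}$, since each has a column outside the other. The variance is thus at most $\mu+Cp^{2k-1}h^{2s}=o(\mu^2)$, and Chebyshev's inequality gives (a).

For (b), count all tight pairs, without conditioning. The mean is $\mu\ge p^rh^s/C$, and in the same way the variance is at most $\mu+Cp^{2r-1}h^{2s}=o(\mu^2)$. □

**Proof of Theorem 4.1.** (i) Here $s=4k-1$, so $k/s>1/4$. Choose $h=p^{-\gamma}$ with $\gamma$ slightly smaller than $k/s$, so that
$$
p^kh^s\to\infty,\qquad p^{k+1/2+o(1)}h^{s+2}\to0 .
$$
Let $\mathcal J$ be the set of $j\notin\mathcal A$ that form a tight pair with some $I\subset\mathcal A$. For each such $j$, select one $I_j$ by a rule depending only on $Y$, and let $\hat\beta^{(j)}$ be its coefficient. The subspace
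$$
\mathcal H=\{v\in\mathbb R^p:v_j=(\hat\beta^{(j)})^tv_{I_j}\text{ for all }j\in\mathcal J\}
$$
depends only on $Y$ and has codimension $|\mathcal J|$.

One can move $g$ into $\mathcal H$ by changing only its coordinates in $\mathcal J$. Summing Lemma 4.1 over at most $p^{k+1}$ pairs therefore gives
$$
E_0[1_\Omega\,\mathrm{dist}(g,\mathcal H)^2]\le E_0\Big[1_\Omega\sum_{j\in\mathcal J}\big(g_j-(\hat\beta^{(j)})^tg_{I_j}\big)^2\Big]=o(p).
$$
Given $Y$, $\mathrm{dist}(X,\mathcal H)^2$ has the $\chi^2_{|\mathcal J|}$ distribution. Also $\|\delta_p\|\ge\mathrm{dist}(X,\mathcal H)-\mathrm{dist}(g,\mathcal H)$. Since $P_0(\Omega)\to1$, we obtain $E_0\|\delta_p\|^2\ge E_0|\mathcal J|-o(p)$. By Lemma 4.2(a),
$$
\liminf_{p\to\infty}p^{-1}E_0\|\delta_p\|^2\ge(1-1/A)\,P_0(2/A\le\|y_1\|\le A/2).
$$
Letting $A\to\infty$ proves (i).

(ii) Now $s=4r-1$, so $r/s>1/4$. Choose $h$ such that $p^rh^s\to\infty$ and $p^{r+1/2+o(1)}h^{s+2}\to0$. By Lemma 4.2(b), with probability tending to one we can select a tight pair $(j,I)$ by a rule depending only on $Y$.

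Write $g=-tX$. Summing Lemma 4.1 over at most $p^r$ pairs shows that $t(X_j-\hat\beta^tX_I)\to0$ in probability. Given $Y$, the factor $X_j-\hat\beta^tX_I$ is normal with variance at least one. Hence $t\to0$ in probability, and $E_0[(1-t)^2\|X\|^2]\ge p-o(p)$. □

## 5 Extensions and Remarks

The alternatives in Section 4 make the unique variances of a few variables vanish. This is impossible if all unique variances are equal, and the threshold then drops to one observation per factor. Let $\mathcal S_r\subset\mathcal F_r$ consist of the matrices $BB^t+\sigma^2I_p$ with $\sigma>0$.

**Proposition 5.1** (i) *If $n\ge r+1$, there is an estimator that satisfies both conclusions of Theorem 3.1 with $\mathcal S_r$ in place of $\mathcal F_r$.*

(ii) *If $n\le r$, every estimator with bounded risk on $\mathbb R^p\times\mathcal S_r$ satisfies $R(\delta,\theta|\sigma^2I_p)\ge p-n$ for all $\theta$ and $\sigma$.*

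**Proof.** (i) Let $p\hat\sigma^2$ be the smallest eigenvalue of $YY^t$, and set
$$
U(c)=\|X-Y^tc\|^2/\hat\sigma^2-p\|c\|^2,\qquad\widehat Q=\max\Big\{p,\inf_{\|c\|\le\ell^3}U(c)\Big\}.
$$
By invariance take $\sigma=1$, and write $Y=ZB^t+N$. Let $\Pi$ be the projection onto the span of $X$ and the columns of $B$. Outside a negligible event, in operator norm,
$$
\|NN^t-pI_n\|\le\ell\sqrt p,\qquad\|N\Pi\|\le\ell,\qquad\|Z\|\le\ell .
$$
Then $\hat\sigma^2=1+O(\ell/\sqrt p)$. The upper bound comes from a unit vector $u$ with $Z^tu=0$, and the lower bound from $\|Y^tu\|\ge\|(I_p-\Pi)N^tu\|$ for every $u$.

With $a=X-BZ^tc$, we obtain, uniformly for $\|c\|\le\ell^3$,
$$
U(c)=\|a\|^2+O\big(\ell^7(p+\|a\|^2)/\sqrt p\big),\qquad Q\le\|a\|^2+\ell^8 .
$$
So the hypothesis of Proposition 2.2 holds. Under the conditions of Theorem 3.1(ii), take $c=Z(Z^tZ)^{-1}(\zeta+Z_0)$, for which $a=\alpha+\varepsilon_0$. With probability at least $1-C/\ell$, we have $\|c\|\le\ell^3$ and $\|a\|^2\le p+\|\alpha\|^2+p/\ell$. Proposition 2.2 gives the result for large $p$, and $\delta^0$ covers the remaining $p$.

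(ii) Let $\theta$ and the first $n$ columns of $B$ have independent standard normal entries, and let the other columns be zero. Put $g=\delta-X$. Bounded risk implies that the expected squared distance of $g$ from the column space of $B$ is $O(\sigma^2)$.

As $\sigma\to0$, the law of $(X,Y)$ converges in total variation to a law with an almost everywhere positive density. In particular $g$ is bounded in probability. The row space of $Y$ converges to the column space of $B$, so $(I_p-SS^+)g\to0$ in probability. By total variation convergence, $(I_p-SS^+)g=0$ almost everywhere. Hence $\|\delta-\theta\|^2\ge\|(I_p-SS^+)(X-\theta)\|^2$, whose mean under $\Sigma=\sigma^2I_p$ is $(p-n)\sigma^2$. □

The estimator $\delta^{FA}$ extends to the larger model in which some $\psi_j$ may vanish and the loss is weighted by $\Sigma^+$. This model contains the singular model of Tsukuma and Kubokawa (2014) with rank at most $r$. If $\Sigma$ is nonsingular, the risk of $\delta^{FA}$ is at most $p$ by Fatou's lemma. If $\Sigma$ is singular, it has a null vector with at most $r+1$ nonzero entries, so some $S_{JJ}$ with $|J|=r+1$ is singular almost surely. This event has probability zero when $\Sigma$ is nonsingular. Using $X$ on this event gives a single estimator whose risk never exceeds the rank of $\Sigma$.

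We close with the limitations of the results. For $r\ge2$, Theorems 3.1 and 4.1 leave undecided the values $5r-5\le n\le5r$. For scalar multiples of $X$, only $n=5r-1$ and $n=5r$ remain. For $r=1$, the values $2\le n\le5$ are undecided. The dominance in Theorem 3.1 holds for every mean, but the gain of order $p$ is proved only for the means described in part (ii). The constants $C$ and $p_0$ have not been evaluated, and $\widehat Q$ involves a nonconvex optimization over subspaces of $\mathbb R^n$. Finding a simpler estimator that is effective at moderate $p$ is an open problem.
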